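\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{Non-Borel Viability Kernels and the Limits of Control Barrier Function Verification with Unconstrained Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Control barrier functions (CBFs) are used to certify that a set of states lies in the viability kernel of a safe region. For polynomial control-affine systems with unconstrained inputs, Clark proposed to verify this inclusion with two Positivstellensatz identities. This paper determines the exact difficulty of the problem for compact semialgebraic sets, rational data, and locally bounded input signals. Membership of a point in the kernel is $\Sigma^1_1$-complete, controlled invariance is $\Pi^1_1$-complete, and inclusion of a set in the kernel is $\Pi^1_2$-complete. The lower bounds use multi-input systems of fixed dimension, and hold even when the sets are balls and both identities are supplied. Thus the identities do not imply inclusion, and no criterion of the form ``there exist functions satisfying an arithmetical condition at every state'' can be both necessary and sufficient for it. We also construct a finite union of polytopes whose viability kernel, for a double integrator with eleven degrees of freedom, is not a Borel set.
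\end{abstract}

\section{Introduction}

A safety requirement asks that the state of a control system stay in a prescribed region forever. The initial states from which some input achieves this form the viability kernel \cite{aubin}. Since the kernel is rarely known explicitly, one usually picks a simpler set and tries to prove that it lies inside the kernel.

Control barrier functions (CBFs) reduce this task to an inequality that must be solvable for the input at each state \cite{ames}. Clark \cite{clark} posed the inclusion problem for polynomial systems without input constraints and expressed solvability of the CBF inequality as a Positivstellensatz identity. Theorem 4 of \cite{clark} states that this identity, together with one that separates the CBF's superlevel set from the boundary of the safe region, places that set in the kernel.

It is natural to ask whether such a test can be made exact by using higher degrees, several barrier functions, or non-polynomial ones. Undecidability alone would not settle this. An undecidable property can still have a converse theorem, which characterizes it by the existence of a suitable function.

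In this paper, we locate the problem in the analytical hierarchy, at a level high enough to exclude converse theorems as well as algorithms. The difficulty comes from the absence of input constraints. On each unit time interval the controller may use an arbitrarily large but finite effort, so a safe trajectory involves an infinite sequence of unbounded choices. For compact sets with rational data and locally bounded input signals, we prove the following.
\begin{itemize}
\item The double integrator $\ddot q=u$, $q\in\R^{11}$, has a safe region made of finitely many polytopes whose kernel is not Borel. There is also a segment of viable states on which safe trajectories cannot be selected in a Borel way.
\item Inclusion in the kernel, which is Problem 1(i) of \cite{clark}, is $\Pi^1_2$-complete. Membership of a point is $\Sigma^1_1$-complete, and controlled invariance is $\Pi^1_1$-complete.
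\item All three lower bounds hold for balls and for systems that come with both identities of \cite{clark}. In particular, the inclusion asserted in \cite[Theorem 4]{clark} needs a further hypothesis, and no certificate scheme in the broad sense of Section \ref{sec:consequences} captures exactly the cases in which it holds.
\end{itemize}

Section \ref{sec:related} reviews earlier work, and Section \ref{sec:prelim} collects facts from logic. Section \ref{sec:problem} states the problems and proves the upper bounds. Section \ref{sec:lower} contains the constructions. Section \ref{sec:example} gives a planar example, and Section \ref{sec:conclusion} lists open questions.

\section{Related Work}
\label{sec:related}

The method of \cite{clark} was extended to semialgebraic sets and actuation limits in \cite{clark2}, where viability is defined by the pointwise tangency condition. A deductive approach to controlled invariance appears in \cite{panja}. It is known that a CBF satisfying only a non-strict inequality may admit no bounded safe feedback \cite{alyaseen}. Converse barrier theorems have been proved under various regularity assumptions \cite{maghenem,mestres}. If the inputs of a polynomial control-affine system lie in a compact convex semialgebraic set, then the kernel of a compact semialgebraic region is closed. Controlled invariance of the region is then a tangency condition \cite{aubin}, which quantifier elimination decides.

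Hardness results in control are surveyed in \cite{blondel}. Recent ones include coNP-completeness of controlled invariance of polytopes in discrete time \cite{villanueva} and undecidability of Lyapunov stability for polynomial vector fields \cite{korda}. Reachability for discontinuous piecewise-constant systems reaches the arithmetical and hyperarithmetical hierarchies when trajectories are continued past Zeno points \cite{asarin,bournez}. The classes obtained here lie above both hierarchies, and our trajectories are ordinary solutions of polynomial equations. We know of no earlier non-Borel kernel, or completeness result at these levels, for polynomial control-affine systems.

Several of our tools are borrowed. Recurrence of nondeterministic machines is $\Sigma^1_1$-complete \cite{harel}, a fact applied to real-time logics in \cite{alur}, and counter machines accept non-Borel sets of infinite words \cite{finkel}. Coding a counter $N$ by $2^{-N}$ is standard for hybrid automata \cite{henzinger}. Speeding up a simulation by shrinking it comes from \cite{asarin}, and defining integers by zeros of the sine comes from \cite{richardson}.

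\section{Preliminaries and Background}
\label{sec:prelim}

Let $\N=\{1,2,\ldots\}$. The letters $\omega,\zeta$ denote sequences in $\N^\N$, and $\omega|_j$ is the prefix of length $j$. Real numbers are coded by sequences of rational approximations. A relation is \emph{arithmetical} if it is obtained from a computable relation by quantifying over integers. Placing $\exists\zeta$, $\forall\zeta$, $\exists\omega\forall\zeta$, or $\forall\omega\exists\zeta$ in front of an arithmetical relation gives the classes $\Sigma^1_1$, $\Pi^1_1$, $\Sigma^1_2$, and $\Pi^1_2$, respectively. Completeness refers to computable many-one reductions. A $\Pi^1_i$-complete set is not $\Sigma^1_i$. In particular it is not arithmetical, whereas the halting problem is.

A \emph{tree} is a set of finite sequences closed under prefixes. Let $T_1,T_2,\ldots$ be a standard list of the primitive recursive trees of pairs of sequences of equal length, so that membership in $T_k$ is decidable uniformly in $k$. Call $\zeta$ a \emph{$k$-witness} for $\omega$ if $(\omega|_j,\zeta|_j)\in T_k$ for all $j$. Let $A_k$ be the set of $\omega$ that have a $k$-witness. The following facts are classical.

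\begin{Theorem}[see \cite{moschovakis}]
\label{thm:logic}
\mbox{}
\begin{enumerate}
\item[(a)] Some $A_k$ is not Borel.
\item[(b)] $\{k:(1,1,\ldots)\in A_k\}$ is $\Sigma^1_1$-complete.
\item[(c)] $\{k:A_k=\N^\N\}$ is $\Pi^1_2$-complete.
\item[(d)] For some $k$ with $A_k=\N^\N$, no Borel map assigns a $k$-witness to every $\omega$.
\item[(e)] There are uniformly decidable trees $U_k$ over $\{2,3,\ldots\}$ such that $\{k:U_k\text{ has no infinite branch}\}$ is $\Pi^1_1$-complete.
\end{enumerate}
\end{Theorem}

Every number in $(0,1]$ has exactly one binary expansion with infinitely many ones. Hence
\[
\nu(\omega)=\sum_{j\ge1}2^{-(\omega_1+\cdots+\omega_j)}
\]
is a continuous bijection from $\N^\N$ to $(0,1]$. We set
\[
W_k=\{0\}\cup\nu(A_k).
\]
Since $A_k=\nu^{-1}(W_k)$, some $W_k$ is not Borel. Moreover, ``$1\in W_k$'' is $\Sigma^1_1$-complete and ``$W_k=[0,1]$'' is $\Pi^1_2$-complete. We also need the Davis--Putnam--Robinson--Matiyasevich theorem.

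\begin{Theorem}[\cite{matiyasevich}]
\label{thm:dprm}
Every computably enumerable subset of $\Z^j$ is a coordinate projection of the set of integer zeros of a polynomial with integer coefficients.
\end{Theorem}

\section{Problem Formulation: Verifying Viability}
\label{sec:problem}

This section defines three verification problems and bounds their difficulty from above.

\subsection{Problem Statement and Certificates}

The systems have the form
\begin{equation}
\label{eq:sys}
\dot x=f(x)+g(x)u,\qquad x\in\R^n,\ u\in\R^m,
\end{equation}
where $f$ and $g$ are polynomial with rational coefficients. Inputs are measurable and bounded on bounded time intervals, with no bound fixed in advance. The input class is left unspecified in \cite{clark}. Our lower bounds hold, with the same proofs, if all locally integrable inputs are allowed.

A trajectory is \emph{safe} for $\cC$ if it is defined on $[0,\infty)$ and stays in $\cC$. The \emph{viability kernel} $\Omega(\cC)$ is the set of initial states of safe trajectories. The set $\cC$ is \emph{controlled invariant} if $\Omega(\cC)=\cC$.

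\begin{problem}
\label{prob}
Given (\ref{eq:sys}), a rational point $x_0$, and compact semialgebraic sets $\tilde\Omega,\cC$ defined over $\mathbb{Q}$, decide
\begin{itemize}
\item \emph{membership:} whether $x_0\in\Omega(\cC)$;
\item \emph{inclusion:} whether $\tilde\Omega\subseteq\Omega(\cC)$;
\item \emph{invariance:} whether $\Omega(\cC)=\cC$.
\end{itemize}
\end{problem}

Write $L$ for the Lie derivative. A polynomial $b$ is a \emph{CBF} with class-K function $\alpha$ if, wherever $b\ge0$, some $u$ satisfies $L_fb+L_gb\,u\ge-\alpha(b)$. For $\tilde\Omega=\{b\ge0\}$ and $\cC=\{h\ge0\}$, the test of \cite[Theorem 4]{clark} asks for identities
\begin{gather}
\eta b+\sum_i\theta_i[L_gb]_i+\alpha_0-\alpha_1L_fb+(L_fb)^{2r}=0,\label{eq:cert1}\\
\beta_0+\beta_1b+\beta_2h+1=0,\label{eq:cert2}
\end{gather}
with polynomials $\eta,\theta_i,\beta_2$ and sums of squares $\alpha_0,\alpha_1,\beta_0,\beta_1$. We take the sign of $\alpha_0$ from \cite{clark2}; with the sign printed in \cite{clark}, the identity can always be satisfied.

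From now on, $b=1-|x|^2$ and $h=4-|x|^2$. Their superlevel sets are the closed balls $\cB_1$ and $\cB_2$ of radii $1$ and $2$. Identity (\ref{eq:cert2}) holds with $(\beta_0,\beta_1,\beta_2)=(0,\frac13,-\frac13)$.

\begin{definition}
A system (\ref{eq:sys}) is \emph{certified} if $b$ is a CBF with every class-K function and the system is given together with rational multipliers that satisfy (\ref{eq:cert1}) with $r=1$.
\end{definition}

\subsection{Upper Bounds}

The kernel is a union of closed sets, one for each schedule of input bounds. Counting quantifiers in this description gives the following.

\begin{Theorem}
\label{thm:upper}
In Problem \ref{prob}, membership is $\Sigma^1_1$, inclusion is $\Pi^1_2$, and invariance is $\Pi^1_1$.
\end{Theorem}

\begin{proof}
For $s\in\N^j$, let $V(s)$ be the set of states that can be kept in $\cC$ on $[0,j]$ by an input with $\|u\|_\infty\le s_i$ on $[i-1,i)$ for each $i$. On a finite interval, a sequence of trajectories with common state and input bounds has a subsequence converging uniformly to a trajectory with the same bounds. This follows from the Arzel\`a--Ascoli theorem and weak-$*$ compactness, because (\ref{eq:sys}) is affine in $u$.

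By this fact and continuous dependence on the input in $L^1$, we have $x\in V(s)$ if and only if the following holds. For every rational $\epsilon>0$, some step input with rational data obeys the bounds and produces a trajectory on $[0,j]$ at distance less than $\epsilon$ from $\cC$. When a given step input has this property, Euler's method with error bounds confirms it in finite time from approximations of $x$. Hence ``$x\in V(s)$'' is arithmetical, uniformly in the problem data.

The same compactness fact and a diagonal argument give
\[
x\in\Omega(\cC)\iff\exists\zeta\ \forall j:\ x\in V(\zeta|_j).
\]
This is $\Sigma^1_1$, and quantifying over $x\in\tilde\Omega$ gives a $\Pi^1_2$ statement. Finally, trajectories can be concatenated, so $\cC$ is controlled invariant if and only if every $x\in\cC$ lies in $V(s)$ for some $s$ of length one. This is $\Pi^1_1$.
\end{proof}

\section{Lower Bound Constructions}
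\label{sec:lower}

We first realize the sets $W_k$ as slices of the kernel of a double integrator. We then transfer them to certified systems, treat invariance, and draw the consequences for certificates.

\subsection{Polyhedral Safe Region}

The first step is to recognize $W_k$ by a nondeterministic machine. The machine has locations $\iota\in\{0,\ldots,J-1\}$, two counters $N_1,N_2\ge0$, and a real variable $\rho\in[0,1]$. An instruction leads from one location to another and performs at most one of these actions:
\begin{itemize}
\item increment a counter, decrement a positive counter, or check that a counter is zero;
\item check that $\rho=0$;
\item read a digit $d\in\{0,1\}$, which is allowed when $2\rho-d\in[0,1]$ and replaces $\rho$ by $2\rho-d$.
\end{itemize}
Two locations are marked $+$ and $-$, and no instruction joins them. A run is \emph{accepting} if it visits both infinitely often.

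\begin{Lemma}
\label{lem:machine}
There is a machine that, started from $(\iota,N_1,N_2,\rho)=(0,2^k,0,a)$, has an accepting run if and only if $a\in W_k$. Its first instruction is forced and changes only the location.
\end{Lemma}

\begin{proof}
Two counters simulate any finite number of counters, instruction by instruction, with $k$ coded as $2^k$ \cite{minsky}. It therefore suffices to describe a program. After one idle step, it may check that $\rho=0$ and then cycle through $+$ and $-$ forever. Alternatively, it does the following for $j=1,2,\ldots$. It reads digits up to and including the next $1$, and calls their number $\omega_j$. It guesses $\zeta_j$ by repeated increments. It halts unless $(\omega|_j,\zeta|_j)\in T_k$, and otherwise visits $+$ and $-$. Idle steps separate the marked locations.

An infinite string of digits can be read if and only if it is a binary expansion of $a$. A run of the second kind is accepting if and only if it completes every round. This happens exactly when it reads an $\omega$ with $\nu(\omega)=a$ and guesses a $k$-witness for it.
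\end{proof}

Code a configuration by the point
\[
\kappa=\Big(2^{-N_1},\,2^{-N_2},\,\frac{2\iota+\rho}{2J}\Big)\in[0,1]^3 .
\]
A counter is zero when its coordinate equals $1$, and positive when its coordinate is at most $\frac12$. Different locations occupy disjoint closed intervals of the third coordinate. Each instruction is thus a rational affine map on a closed rational box. Let $R\subseteq[0,1]^6$ be the union of the graphs of these maps. If $\kappa$ codes a configuration, then $(\kappa,\kappa')\in R$ exactly when $\kappa'$ codes a successor. Let $E_+$ and $E_-$ be the boxes of the marked locations.

Now consider $\ddot q=u$ with
\[
q=(\delta_1,\xi_1,\delta_2,\xi_2,c,p)\in\R^{11},
\]
where $\xi_i\in\R^3$ and $c\in\R^2$. We call $(\delta_i,\xi_i)$ \emph{register} $i$. It stores a configuration $\kappa$ at scale $\delta_i$ when $\xi_i=\delta_i\kappa$. The vector $c$ is a clock, and $\mu=p+\dot p$ selects the register that may move. The registers are \emph{linked} if, for $(i,i')=(1,2)$ or $(2,1)$,
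\[
\delta_{i'}=\delta_i/2\quad\text{and}\quad(\xi_i,2\xi_{i'})\in\delta_iR .
\]
Let $\cC_0\subseteq\R^{22}$ be the set of $(q,\dot q)$ satisfying these conditions:
\begin{enumerate}
\item[(C1)] For $i=1,2$: $0\le\delta_i\le1$, $\xi_i\in[0,\delta_i]^3$, and $\|\dot\xi_i\|_\infty\le-2\dot\delta_i\le2$.
\item[(C2)] $\dot c=(c_2,-c_1)$, $\|c\|_\infty\le1$, $|p|\le1$, and $|\mu|\le1$.
\item[(C3)] Either $\dot\delta_1=0$ or $\mu=1$. Either $\dot\delta_2=0$ or $\mu=-1$.
\item[(C4)] Either $|\mu|=1$ or the registers are linked.
\item[(C5)] For each sign: either $\pm c_1\le\frac12$, or $\mu=0$ and $\xi_i\in\delta_iE_\pm$ for some $i$.
\end{enumerate}
Conditions (C1) and (C2) define a polytope. Within it, every other requirement is a finite disjunction of closed polyhedral conditions. Choosing one alternative from each disjunction writes $\cC_0$ as a finite union of rational polytopes $P_j$.

Put $\epsilon_j=2^{-j-2}$, and let $\kappa_0,\kappa_1$ code the first two configurations in Lemma \ref{lem:machine}. Let $\chi_k(a)\in\cC_0$ be the state whose registers are at rest and store $\kappa_0,\kappa_1$ at scales $\epsilon_0,\epsilon_1$, with $c=(0,1)$, $\dot c=(1,0)$, and $p=\dot p=0$. The map $\chi_k$ is affine, with rational coefficients computable from $k$.

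Call a safe trajectory \emph{tame} if it extends smoothly to an open interval containing $[0,\infty)$ in which every time has a neighborhood where the trajectory stays in a single $P_j$.

\begin{Lemma}
\label{lem:sim}
For $a\in[0,1]$, we have $\chi_k(a)\in\Omega(\cC_0)$ if and only if $a\in W_k$. In that case a tame safe trajectory exists.
\end{Lemma}

\begin{proof}
Take a safe trajectory from $\chi_k(a)$. By (C2), $c_1=\sin t$. The continuous function $\mu$ vanishes at $t=0$ and, by (C5), whenever $|\sin t|=1$. So the components of $\{t:\mu\ne0\}$ are bounded open intervals. Call a component \emph{active} if $|\mu|$ reaches $1$ on it. By uniform continuity, only finitely many active components meet any bounded interval. By (C1) and (C3), the registers are constant outside active components, and at most one register moves in each. By (C4), the registers are linked at the end of each component.

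Suppose that before an active component the registers store $\kappa_j,\kappa_{j+1}$ at scales $\epsilon_j,\epsilon_{j+1}$, where $\kappa_0,\ldots,\kappa_{j+1}$ is a run. If a register changes, its scale strictly decreases, by (C1). Afterwards one scale must again be half the other. The only possible change is therefore that the larger scale drops to $\epsilon_{j+2}$. Linking then forces that register to store a successor $\kappa_{j+2}$ of $\kappa_{j+1}$. By induction, the trajectory determines a run, and whenever $\mu=0$ the registers store its two latest configurations.

By (C5), one of these configurations has location $\pm$ whenever $\sin t=\pm1$. The marked locations are never consecutive, so the run cannot be finite. It thus visits both infinitely often, and $a\in W_k$.

Conversely, fix an accepting run. We carry out step $j\ge0$ in three smooth moves, separated by pauses. First bring $\mu$ from $0$ to the value $\pm1$ that releases the register storing $\kappa_j$. Next move that register monotonically along the segment from $\epsilon_j(1,\kappa_j)$ to $\epsilon_{j+2}(1,\kappa_{j+2})$. Then return $\mu$ to $0$.

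Along the segment, $\delta_i$ falls by $\frac34\epsilon_j$ and each entry of $\xi_i$ changes by at most $\epsilon_j$. Hence (C1) holds as long as $|\dot\delta_i|\le1$. Accelerations are unconstrained, so the whole step fits in time $\epsilon_j$. The solution of $\dot p=\mu-p$ stays in $[-1,1]$.

Each component of $\{t>0:|\sin t|<\frac12\}$ has length at least $\pi/6$, which exceeds $\sum_j\epsilon_j=\frac12$. Within a compact subinterval of each component, perform the finitely many steps that lead to the marked location next required by (C5). At all other times, keep the registers fixed and $\mu=0$. The resulting trajectory is smooth and safe, and it extends to small negative times with only the clock moving. Because of the pauses, each disjunction has an alternative that holds throughout a neighborhood of any given time. So the trajectory is tame.
\end{proof}

\begin{Theorem}
\label{thm:linear}
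For the system $\ddot q=u$, $q\in\R^{11}$, and the fixed finite union of rational polytopes $\cC_0$, the following hold.
\begin{enumerate}
\item[(i)] The kernel $\Omega(\cC_0)$ is not Borel.
\item[(ii)] Membership of a rational point is $\Sigma^1_1$-complete.
\item[(iii)] Inclusion of a segment with rational endpoints is $\Pi^1_2$-complete.
\item[(iv)] Some such segment lies in $\Omega(\cC_0)$, but no Borel map assigns a safe trajectory to each of its points. Here trajectories carry the topology of locally uniform convergence.
\end{enumerate}
\end{Theorem}

\begin{proof}
By Lemma \ref{lem:sim}, $W_k$ is the preimage of $\Omega(\cC_0)$ under $\chi_k:[0,1]\to\R^{22}$. Theorems \ref{thm:logic} and \ref{thm:upper} give (i)--(iii).

For (iv), take $k$ from Theorem \ref{thm:logic}(d) and the segment $\chi_k([0,1])$. For $j\ge1$, the configuration $\kappa_j$ can be read from a safe trajectory at the first time when $\mu=0$ and $\min_i\delta_i\le\epsilon_j$. The hitting time of a closed set is lower semicontinuous, so the run is a Borel function of the trajectory. An accepting run with $a=\nu(\omega)$ guesses a $k$-witness for $\omega$. A Borel choice of trajectories would therefore give a Borel choice of witnesses, a contradiction.
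\end{proof}

The polytopes can be made full-dimensional. Add a twelfth position $z$ with $|\dot z|\le z\le1$, and allow the other states to be within $\ell_\infty$-distance $z$ of $\cC_0$. A safe trajectory with $z(0)=0$ keeps $z=0$, so (i)--(iv) persist.

The complement of $\cC_0$ is a finite union of overlapping open convex polyhedra. This contrasts with \cite[Theorem 10]{clark}, which states that for a controllable linear system with \emph{separated} convex obstacles, the kernel is the whole safe region.

\subsection{Membership and Inclusion for Certified Systems}

The next lemma makes a system certified without changing its behavior on an invariant set that touches $\cB_1$ from outside. A \emph{first integral} is a polynomial whose Lie derivatives along the drift and all input fields vanish identically.

\begin{Lemma}
\label{lem:cert}
Let $x=(y,w)\in\R^n$, and let the system $\dot x=f(x)+g_0(x)u$ have first integrals $\sigma_1=|y|^2-1$ and $\sigma_2$, all with rational coefficients. Put $\Gamma=\{\sigma_1=\sigma_2=0\}$, and add inputs $v_1,v_2\in\R^n$ to form
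\begin{equation}
\label{eq:ext}
\dot x=f(x)+g_0(x)u+\sigma_1(x)v_1+\sigma_2(x)v_2 .
\end{equation}
Then (a) every state outside $\Gamma$ is held at rest by a constant input; (b) trajectories starting in $\Gamma$ remain there and are exactly those of the original system; and (c) system (\ref{eq:ext}) is certified, with multipliers computable from $f$.
\end{Lemma}

\begin{proof}
If $\sigma_i(x)\neq0$, take $v_i=-f(x)/\sigma_i(x)$ and set the other inputs to zero. This proves (a). Along any trajectory, $\sigma=(\sigma_1,\sigma_2)$ satisfies $|\dot\sigma|\le K(|v_1|+|v_2|)|\sigma|$ on each compact time interval, for some constant $K$. Gronwall's inequality gives (b).

Let $F$ be the $w$-component of $f$. Since $|y|^2$ is conserved by $f$, we have $L_fb=-2w^TF$. On $\Gamma\cap\cB_1$ we have $w=0$, so the zero input gives $\dot b=0$. Off $\Gamma$, the input from (a) gives $\dot b=0$. Thus $b$ is a CBF with every class-K function.

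Number the inputs so that the entries of $v_1$ come first. Then $[L_gb]_i=-2\sigma_1x_i$ for $i\le n$, and expanding shows that
\[
|w|^2=-|y|^2b+\tfrac12\sum_{i\le n}x_i[L_gb]_i .
\]
Lagrange's identity gives $(L_fb)^2+\alpha_0=4|F|^2|w|^2$, where
\[
\alpha_0=4\sum_{i<j}(w_iF_j-w_jF_i)^2 .
\]
So (\ref{eq:cert1}) holds with $r=1$, $\alpha_1=0$, $\eta=4|F|^2|y|^2$, $\theta_i=-2|F|^2x_i$ for $i\le n$, and $\theta_i=0$ for $i>n$.
\end{proof}

\begin{Theorem}
\label{thm:ball}
There is a computable sequence of certified systems, with fixed $n$ and $m$, $\deg f\le4$, and $\deg g\le2$, for which
\begin{enumerate}
\item[(i)] deciding $\cB_1\subseteq\Omega(\cB_2)$ is $\Pi^1_2$-complete;
\item[(ii)] deciding $(1,0,\ldots,0)\in\Omega(\cB_2)$ is $\Sigma^1_1$-complete;
\item[(iii)] for some member of the sequence, $\Omega(\cB_2)$ is not Borel.
\end{enumerate}
\end{Theorem}

\begin{proof}
Write the double integrator as $\dot\chi=A\chi+Bu$. Write $P_j=\{\chi:\ell_{ij}(\chi)\ge0\ \forall i\}$ with rational affine functions $\ell_{ij}$, including $\ell_{0j}=1$. Let $y\in\R^2$ and $w=(\tilde\chi,\tau,(\lambda_j),(z_{ij}),e)$, and define
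\begin{align*}
\chi&=\tilde\chi+\chi_k\big((1+y_1)/2\big),\\
\Lambda&=\Big(\sum_j\lambda_j-\tau^2\Big)^2+\sum_{i,j}\big(z_{ij}^2-\lambda_j\ell_{ij}(\chi)\big)^2 .
\end{align*}
The dynamics are
\[
\dot y=0,\quad\dot{\tilde\chi}=A\chi+Bu,\quad\dot\tau=1-\tau,\quad\dot e=e+\Lambda,
\]
with $\dot\lambda_j$ and $\dot z_{ij}$ as further inputs. Start from $|y|=1$ and $w=0$, and put $a=(1+y_1)/2$.

Suppose a trajectory is bounded on $[0,\infty)$. Since $e(t)=\int_0^t\exp(t-t')\Lambda(t')\,dt'$ and $\Lambda$ is continuous and nonnegative, $\Lambda$ vanishes identically. For $t>0$ we have $\tau>0$, so some $\lambda_j$ is positive and $\chi\in P_j$. Lemma \ref{lem:sim} gives $a\in W_k$.

Conversely, let $a\in W_k$ and take a tame trajectory $\chi(t)$. The interiors of the sets $\{t:\chi(t)\in P_j\}$ cover its open interval of definition. Choose a smooth partition of unity $(\hat\lambda_j)$ subordinate to this cover. With $\tau=1-\exp(-t)$, set
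\[
\lambda_j=\tau^2\hat\lambda_j,\qquad z_{ij}=\sqrt{\lambda_j\ell_{ij}(\chi)} .
\]
The square root of a nonnegative $C^2$ function on an open interval is locally Lipschitz \cite{glaeser}. Hence the inputs are locally bounded, $w(0)=0$, and $\Lambda=e=0$ throughout. Also $|w|$ has a bound independent of $k$ and $a$. After dividing $w$ by a fixed integer, these trajectories lie in $\cB_2$.

Apply Lemma \ref{lem:cert} with $\sigma_2=0$. The set $\Gamma\cap\cB_1$ is the circle $\{|y|=1,\,w=0\}$, and every other point of $\cB_1$ can be held at rest. Therefore
\[
\cB_1\setminus\Omega(\cB_2)=\Big\{(y,0):|y|=1,\ \frac{1+y_1}{2}\notin W_k\Big\}.
\]
The claims follow from Theorems \ref{thm:logic} and \ref{thm:upper}.
\end{proof}

\subsection{Invariance for Certified Systems}

Invariance needs a different construction. In a positive instance every state must be viable, including states that encode nothing meaningful. In the following lemma, those states correspond to the arbitrary phase offsets $\gamma$. The sine acts entrywise.

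\begin{Lemma}
\label{lem:sine}
There are $d$ and a polynomial $H$ with integer coefficients such that the following property of $k$ is $\Pi^1_1$-hard:
\begin{multline}
\label{eq:star}
\forall a\in[0,1]\ \ \forall\gamma\in\R^d\ \ \exists X\in\R^d:\\
H\big(k,a,X,\sin(X+\gamma)\big)=0 .
\end{multline}
\end{Lemma}

\begin{proof}
For a finite sequence $s$ over $\N$, the map $\nu$ sends the extensions of $s$ onto a half-open interval with dyadic endpoints. Let $I_s$ be its closure. With $U_k$ as in Theorem \ref{thm:logic}(e), let $\mathcal{I}_k$ consist of the intervals $I_s$ with $s\notin U_k$ and all dyadic singletons in $[0,1]$.

If $U_k$ has no infinite branch, then $\mathcal{I}_k$ covers $[0,1]$. If $\omega$ is a branch, its entries are at least $2$, so $\nu(\omega)$ is not dyadic. It then lies in $I_s$ only when $s$ is a prefix of $\omega$, and it is not covered. So covering is $\Pi^1_1$-hard.

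By Theorem \ref{thm:dprm}, there is a polynomial $D$ such that $D(k,N_1,\ldots,N_l)=0$ is solvable in integers $N_4,\ldots,N_l$ exactly when $N_3>0$ and $[N_1/N_3,N_2/N_3]\in\mathcal{I}_k$. For $X,S\in\R^{l+1}$, consider the condition that one of the following holds:
\begin{enumerate}
\item[(A)] $X_i=0$ and $S_i\neq0$ for some $i$;
\item[(B)] $S=0$, $3\le X_{l+1}\le4$, $X_1\le aX_3\le X_2$, and $D(k,X_1/X_{l+1},\ldots,X_l/X_{l+1})=0$.
\end{enumerate}
Substitute $S=\sin(X+\gamma)$. If some $\gamma_i\notin\pi\Z$, then $X=0$ satisfies (A). Otherwise (A) is impossible, and (B) forces $X\in\pi\Z^{l+1}$ and $X_{l+1}=\pi$. In this case (B) is solvable exactly when $\mathcal{I}_k$ covers $a$.

It remains to write the condition as one equation. Clear denominators. Replace each $G\ge0$ by $G-Y^2=0$ and each $G\neq0$ by $GY-1=0$, using a new unknown $Y$ each time. Express conjunctions by sums of squares and disjunctions by products. Appending the new unknowns to $X$ gives $H$, in which their sines do not occur.
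\end{proof}

\begin{Theorem}
\label{thm:inv}
There is a computable sequence of certified systems, with fixed $n$ and $m$ and bounded degree, for which deciding whether $\cB_1$ is controlled invariant is $\Pi^1_1$-complete.
\end{Theorem}

\begin{proof}
We first work on a torus with angles $\vartheta$, $\tau$, $\phi_0,\ldots,\phi_d$, and $\psi_1,\ldots,\psi_d$, and dynamics
\[
\dot\vartheta=0,\quad\dot\tau=1,\quad\dot\phi_i=u_i\cos^2\phi_i,\quad\dot\psi_i=u_i .
\]
Put $X_i=\tan\phi_i$, $X=(X_1,\ldots,X_d)$, $\Delta=\prod_{i=0}^d\cos\phi_i$, and
\[
Q=\Delta^M\,(1-X_0\sin\tau)\,H(k,\cos^2\vartheta,X,\sin\psi).
\]
For $M=\deg H+2$, this is a polynomial in the sines and cosines of the angles, and it vanishes where $\Delta=0$. We claim that $Z=\{Q=0\}$ is controlled invariant if and only if (\ref{eq:star}) holds.

Each $\cos\phi_i$ satisfies a homogeneous linear equation with a locally integrable coefficient, so it vanishes always or never. States with $\Delta=0$ are therefore viable. From any other state we have $\dot X_i=u_i$, and $\gamma=\psi-X$ is constant modulo $2\pi$.

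Assume (\ref{eq:star}), and take a state of $Z$ with $\Delta\ne0$. If $H=0$ there, the zero input is safe. Otherwise $X_0\sin\tau=1$, so $\sin\tau\ne0$ on a short closed time interval. During that interval, keep $X_0=1/\sin\tau$ and move $X$ at constant speed to a solution of the equation in (\ref{eq:star}). Afterwards use the zero input. This trajectory stays in $Z$.

If (\ref{eq:star}) fails at $(a,\gamma)$, start from the state of $Z$ with $\cos^2\vartheta=a$, $X=0$, $\psi=\gamma$, $\tau=\pi/2$, and $X_0=1$. Under any input, $H$ and $\Delta$ never vanish. At time $\pi/2$ we have $\sin\tau=0$, and hence $Q\neq0$. This proves the claim.

Add constant angles until the number of angles is a square $K^2$. Let $y$ list their cosines and sines divided by $K$, so that the torus lies in $\{|y|=1\}$. Each coordinate pair rotates at a rate that is polynomial in $y$ and affine in $u$. The same formulas define a polynomial system on the whole space, with rational coefficients, that conserves $|y|^2$. Let $\hat Q(y)$ be $Q^2$ plus the squares of the equations defining the torus, so that its zero set is $Z$.

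Add a scalar state with $\dot w=\frac{\partial\hat Q}{\partial y}\dot y$, and apply Lemma \ref{lem:cert} with $\sigma_2=w-\hat Q(y)$. Then $\Gamma\cap\cB_1=Z\times\{0\}$. By parts (a) and (b) of that lemma, $\cB_1$ is controlled invariant exactly when $Z$ is. Lemma \ref{lem:sine} and Theorem \ref{thm:upper} complete the proof.
\end{proof}

\subsection{Consequences for Certificates}
\label{sec:consequences}

A \emph{certificate scheme} is a $\Pi^1_1$ relation between problem instances and sequences $\omega\in\N^\N$. It \emph{accepts} an instance if some $\omega$ is related to it. One sequence can code countably many real polynomials, $C^1$ barrier functions, continuous feedback laws, and closed sets. The relation can impose any arithmetical condition on these objects at every state and along every closed-loop trajectory. Identities (\ref{eq:cert1})--(\ref{eq:cert2}) with unrestricted degrees are a special case, as are their high-order and multiple-CBF versions.

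\begin{corollary}
No certificate scheme accepts exactly the certified systems with $\cB_1\subseteq\Omega(\cB_2)$, or exactly the rational segments contained in $\Omega(\cC_0)$. No scheme with an arithmetical relation accepts exactly the certified systems for which $\cB_1$ is controlled invariant. Moreover, $\Omega(\cC_0)$ cannot be obtained by countable unions and intersections from superlevel sets of Borel functions.
\end{corollary}

\begin{proof}
The accepted instances form a $\Sigma^1_2$ set, and a $\Sigma^1_1$ set if the relation is arithmetical. By Theorems \ref{thm:linear}--\ref{thm:inv}, the first two properties are $\Pi^1_2$-complete and the third is $\Pi^1_1$-complete. The last statement follows from Theorem \ref{thm:linear}(i).
\end{proof}

\section{Example}
\label{sec:example}

The mechanism of Lemma \ref{lem:cert} is visible in the plane with one input. Consider
\[
\dot x=\begin{pmatrix}1\\0\end{pmatrix}+(x_2-1)\begin{pmatrix}x_1\\x_2\end{pmatrix}u .
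\]
Here $L_fb=-2x_1$ and $L_gb=-2(x_2-1)|x|^2$. In the unit disc, $L_gb$ vanishes only at $(0,0)$ and $(0,1)$, and $L_fb=0$ at both points. So $b$ is a CBF with every class-K function, and (\ref{eq:cert1}) holds in the form
\[
4x_2^2\,b-2(x_2+1)L_gb+(L_fb)^2=0 .
\]
Yet the trajectory from $(0,1)$ is $x(t)=(t,1)$ under every input, and it leaves every bounded safe region. The CBF inequality can be met at each nearby point of the disc, but the required input is unbounded as one approaches $(0,1)$ along the circle from the right.

A strict inequality excludes this behavior. Suppose that a superlevel set $\{b\ge0\}$ is compact and that $L_fb>0$ wherever $b=0$ and $L_gb=0$. By compactness, $L_fb+K|L_gb|^2>0$ on $\{b=0\}$ for large $K$, so the feedback $u=K(L_gb)^T$ keeps the set invariant. This well-known condition is the one enforced by the synthesis procedure in \cite[Theorem 7]{clark}, whose invariance guarantee for compact sets is therefore unaffected by our examples.

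\section{Conclusions and Future Work}
\label{sec:conclusion}

For polynomial control-affine systems with unconstrained, locally bounded inputs and compact semialgebraic safe regions, we determined the exact complexity of membership, invariance, and inclusion. A non-strict Positivstellensatz certificate for the CBF inequality lowers none of the three. A sound certificate scheme for inclusion must therefore miss some safe instances, even for one double integrator with a fixed polyhedral safe region.

Our constructions depend on exact equalities and tangencies, and they say nothing about generic systems or approximation of the kernel. They also use many inputs, and the dimensions in Theorems \ref{thm:ball} and \ref{thm:inv} are fixed but large. We do not know whether one input suffices, or the least dimension in which a kernel can fail to be Borel.

\end{document}
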